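# Probabilistic Verification of Approximate Algorithms Without Mean Independence: Sharp Noise Floors for Fully Inexact Generalized ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic bounds for inexact ADMM usually require each computational error to have zero mean given the past. We remove this requirement. We assume only that deterministic linear combinations of the errors have a sub-Gaussian $p$-th moment, as they do for bounded, centred, $p$-wise independent errors. For a convex problem of dimension $n$ with errors of size $s$ per coordinate, mean independence gives a noise floor of order $ns^2$. We prove that an order $p$ logarithmic in the number of iterations already prevents accumulation: the floor is at most $n^{3/2}s^2$, up to logarithms. The extra factor $\sqrt n$ is unavoidable. We construct convex problems on which $p$-wise independent signs hold classical ADMM at a floor $ns^2\sqrt{n/(p\log n)}$, although it starts at a solution. We also prove that the loss becomes logarithmic once $p$ exceeds $n$ by a logarithmic factor. Up to logarithms, independence of order $n$ is therefore necessary and sufficient for the classical floor. The upper bounds hold with high probability and extend to every iteration of nonexpansive maps with a common fixed point.

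## I. INTRODUCTION

The Alternating Direction Method of Multipliers (ADMM) is often run with approximate subproblem solvers or short number formats. The resulting errors do not decay, so convergence theorems based on summability do not apply. What matters instead is the *noise floor*: the part of the error bound that does not decrease as more iterations are performed.

Hamadouche, Wu, Wallace and Mota [1] proposed to verify a generalized ADMM probabilistically, assuming as little as possible about the statistics and dynamics of its errors. Their argument uses Hoeffding's inequality, and the sequel [2] explicitly assumes conditional mean independence. The latter is a strong requirement. It fails for filtered noise, and for errors that are functions of a short random seed.

Concentration of *linear* sums of errors holds much more generally. The analysis of ADMM, however, pairs each error with an iterate, which is a nonlinear function of all earlier errors. This paper asks what concentration of linear sums alone implies for the algorithm.

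### A. Background

We write $|\cdot|$ for the Euclidean norm, $|x|_M^2=\langle x,Mx\rangle$, and $\|\cdot\|_p$ for the $L^p$ norm. The operator, Frobenius and nuclear norms are $|\cdot|_{\rm op}$, $|\cdot|_F$ and $|\cdot|_*$. The symbols $C,C_0,c_0,c_1$ denote positive absolute constants.

**Definition 1 (Nonexpansive map).** A map $T$ is *nonexpansive* if $|Ta-Tb|\le|a-b|$ for all $a,b$. It is *firmly nonexpansive* if $2T-I$ is nonexpansive.

**Definition 2 (Limited independence).** Random variables are *$p$-wise independent* if any $p$ of them are independent.

**Definition 3 (Regular vector).** Let $p\ge2$. A random vector $\Xi$ is *$(p,\tau)$-regular* if $\|\langle u,\Xi\rangle\|_p\le\tau|u|$ for every deterministic $u$.

For such a vector and any deterministic matrix $U$, Minkowski's inequality in $L^{p/2}$ gives
$$\big\||U\Xi|\big\|_p\le\tau|U|_F. \tag{1}$$

### B. Problem statement

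We consider
$$\min_{x,z}\ g(x)+h(z)\quad\text{subject to}\quad Ax+Bz=c, \tag{2}$$
with optimal value $f^\star$. Let $n$ be the sum of the dimensions of $x$, $z$ and $c$.

### C. WLM-ADMM approximation

We use the weighted proximal scheme WLM-ADMM of [1], with fixed matrices $L,M_x,M_z$. The penalty is absorbed into $L$, and the cycle starts at the $z$-update:
$$\begin{aligned}
\bar z^{k+1}&=\arg\min_z\ h(z)+\tfrac12|Ax^k+Bz-c+v^k|_L^2+\tfrac12|z-z^k|_{M_z}^2,\\
z^{k+1}&=\bar z^{k+1}+r_z^{k+1},\qquad v^{k+1}=v^k+Ax^k+Bz^{k+1}-c,\\
\bar x^{k+1}&=\arg\min_x\ g(x)+\tfrac12|Ax+Bz^{k+1}-c+v^{k+1}|_L^2+\tfrac12|x-x^k|_{M_x}^2,\\
x^{k+1}&=\bar x^{k+1}+r_x^{k+1}.
\end{aligned}\tag{3}$$
Here $r_x^k,r_z^k$ are the computational errors. Classical ADMM has $M_x=M_z=0$ and scalar $L$.

Fix a KKT point $(x^\star,z^\star,v^\star)$, with multiplier $Lv^\star$. We measure accuracy by the Lagrangian gap and the squared residual,
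$$\begin{aligned}
\ell_k&=g(\bar x^k)+h(\bar z^k)-f^\star+\langle Lv^\star,A\bar x^k+B\bar z^k-c\rangle\ \ge0,\\
\rho_k&=|Ax^k+Bz^k-c|_L^2+|x^k-x^{k-1}|_{M_x}^2+|z^k-z^{k-1}|_{M_z}^2.
\end{aligned}$$
For a horizon $N\ge2$, set
$$\mathcal E_N=\frac1N\sum_{k=1}^N(\ell_k+\rho_k).$$
The initial distance $D$ is given by
$$D^2=|x^0-x^\star|_{M_x}^2+|z^0-z^\star|_{M_z}^2+|v^0-v^\star+A(x^0-x^\star)|_L^2.$$

### D. Related work

*1) Deterministic errors.* Convergence of ADMM with summable errors is due to Eckstein and Bertsekas [3], and rates appear in [4]. Recent work treats nonsummable errors by regularization [5] and gives sharp coefficients for arbitrary errors in Douglas–Rachford splitting [6]. These bounds use error magnitudes and do not exploit cancellation.

*2) Random errors.* Mean independence is a standard hypothesis in probabilistic rounding analysis [7]. For nonexpansive iterations with martingale noise, see [8], [9] and the near-optimal last-iterate bounds of Tamizholi, Chandak and Singh [10]. High-probability methods using stochastic oracles are developed in [11]. Dependent samples are treated in [12], [13], through assumptions formulated relative to the past of the process. Definition 3 involves no filtration and no mixing time. It allows almost every error to be determined by its predecessors.

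*3) Borrowed tools.* Lemma 1 adapts the Douglas–Rachford representation of ADMM and proximal ADMM [3], [14]. Comparison with restarted noiseless trajectories is used in [9], [10], and our dyadic summation is of Rademacher–Menshov type. The lower bound uses a form of Fitzpatrick's function [15], interpolation of nonexpansive maps as in [16], and linear sample spaces as in [17].

### E. Our approach

For small $p$, we compare two independent runs. Their squared distance can only decrease during an exact step. This nonnegative decrease controls how quickly the iterate can become correlated with future errors. The matrix describing the change has rank $O(n)$, which produces the factor $\sqrt n$.

For large $p$, we instead approximate the run by noiseless trajectories on dyadic time scales. For the lower bound, we design a problem whose iterates anticipate the errors.

### F. Applications

Bounded, centred, $p$-wise independent errors are regular for even $p$ (Lemma 3). So are centred Gaussian errors whose joint covariance has bounded operator norm. With an adjusted constant, regularity is preserved by linear filters of bounded gain and by adding arbitrarily coupled error sources.

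Theorems 1 and 2 are stated for general nonexpansive maps. They also apply to cyclic projections, and to proximal point and proximal gradient methods with deterministic admissible stepsizes.

### G. Contributions

The table gives the noise floor of $\mathcal E_N$ for errors of size $s$ per coordinate. Logarithmic factors in $n$ and $N$ are omitted.

| Errors | Noise floor | Source |
|---|---|---|
| Martingale differences | at most $ns^2$ | classical; Remark 1 |
| Regular of order $p\asymp\log N$ | at most $n^{3/2}s^2$ | Corollary 1 |
| Regular of order $p\asymp n\log N$ | at most $ns^2$ | Corollary 2 |
| Certain $p$-wise independent signs | at least $ns^2\sqrt{n/p}$ | Theorem 3 |

Thus both the price $\sqrt n$ of logarithmic independence and the threshold $p\approx n$ are sharp up to logarithms. For intermediate $p$, we locate the worst-case loss only between $\sqrt{n/p}$ and $\sqrt n$.

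### H. Organization

Section II proves the upper bounds. Section III constructs the worst-case instance, and Section IV concludes. Standard facts are collected in the Appendix.

## II. MAIN RESULTS

### A. Assumptions

**Assumption 1 (Assumptions on the problem).**

- **P.1** The functions $g,h$ are closed, proper and convex. There is a feasible $(x^\star,z^\star)$ and a vector $v^\star$ with $-A^\top Lv^\star\in\partial g(x^\star)$ and $-B^\top Lv^\star\in\partial h(z^\star)$.
- **P.2** We have $L\succ0$ and $M_x,M_z\succeq0$. The matrices $\Lambda_x=A^\top LA+M_x$ and $\Lambda_z=B^\top LB+M_z$ are positive definite.
- **P.3** The problem and the initial point are deterministic.

**Assumption 2 (Error model).**

- **M.1** The stacked vector $(\Lambda_x^{1/2}r_x^k,\Lambda_z^{1/2}r_z^k)_{k=1}^N$ is $(p,s\sqrt p)$-regular.

We assume no smoothness, strong convexity or boundedness of the iterates.

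Both upper bounds concern the recursion
$$X_{j+1}=Y_j+\xi_j,\qquad Y_j=T_j(X_j),\qquad 0\le j<J, \tag{4}$$
in $\mathbb R^\nu$, where $J\ge2$. The point $X_0$ is deterministic, and the $T_j$ are deterministic nonexpansive maps with $T_j(0)=0$. Write $\Xi=(\xi_0,\dots,\xi_{J-1})$ and
$$\mathcal D_j:=|X_j|^2+\sum_{l<j}\big(|X_l|^2-|Y_l|^2\big)
=|X_0|^2+\sum_{l<j}\big(2\langle Y_l,\xi_l\rangle+|\xi_l|^2\big). \tag{5}$$

**Lemma 1 (Reduction).** *Under P.1–P.3 and M.1, scheme (3) defines a recursion (4) with $\nu=2n$ and $J=2N+1$, such that $\Xi$ is $(p,2s\sqrt p)$-regular and*
$$|X_0|^2=2D^2,\qquad 2N\mathcal E_N\le\mathcal D_J.$$

*Proof.* Translate the KKT point to the origin, and absorb the multiplier terms and constants into $g,h$. Multiply $A,B,v$ by $L^{1/2}$. We may then assume $L=I$, $c=0$, $g,h\ge0$, $g(0)=h(0)=0$, and $\ell_k=g(\bar x^k)+h(\bar z^k)$. Put
$$w^k=(M_x^{1/2}x^k,\ M_z^{1/2}z^k,\ v^k+Ax^k).$$
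Then $|w^0|=D$ and $|w^k-w^{k-1}|^2=\rho_k$.

Define
$$E_zz=(0,M_z^{1/2}z,-Bz),\qquad S_z=\operatorname{diag}(-I,I,-I),$$
$$E_xx=(M_x^{1/2}x,0,-Ax),\qquad S_x=\operatorname{diag}(I,-I,-I).$$
Let $z(w)$ minimize $h(z)+\frac12|E_zz-w|^2$, and set $R_hw=S_z(2E_zz(w)-w)$. The optimality condition is $E_z^\top(w-E_zz(w))\in\partial h(z(w))$. By monotonicity of $\partial h$, the map $R_h$ is nonexpansive. Also $R_h0=0$, and the subgradient inequality gives
$$|w|^2-|R_hw|^2=4\langle w-E_zz(w),E_zz(w)\rangle\ge4h(z(w)).$$
Define $R_g$ in the same way from $g,E_x,S_x$.

With $e_z^k=S_zE_zr_z^k$ and $e_x^k=S_xE_xr_x^k$, substitution in (3) yields
$$2w^{k+1}-w^k=R_g\big(R_hw^k+2e_z^{k+1}\big)+2e_x^{k+1}.$$
The minimizers used in these two reflections are $\bar z^{k+1}$ and $\bar x^{k+1}$.

Take $X_0=(w^0,w^0)$ and
$$T_{2k}(a,b)=\Big(\tfrac{a+b}2,R_h\tfrac{a+b}2\Big),\qquad T_{2k+1}(a,b)=(a,R_gb).$$
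For $k<N$, take $\xi_{2k}=(0,2e_z^{k+1})$ and $\xi_{2k+1}=(0,2e_x^{k+1})$, and let $\xi_{2N}=0$. Then $X_{2k}=(w^{k-1},2w^k-w^{k-1})$ for $k\ge1$.

With $\rho_0=0$, step $2k$ contributes at least $2\rho_k+4h(z(w^k))$ to the first sum in (5). Step $2k+1$ contributes at least $4g(\bar x^{k+1})$. This proves the bound on $\mathcal E_N$. Regularity follows because $S_zE_z\Lambda_z^{-1/2}$ and $S_xE_x\Lambda_x^{-1/2}$ are isometries. ∎

**Remark 1.** Suppose that the errors, in order of occurrence, are martingale differences, and that each coordinate in M.1 has variance at most $s^2$. The inner products in (5) then have mean zero, so
$$\mathbb E\,\mathcal E_N\le D^2/N+2ns^2.$$
This is our benchmark.

### B. Scenario 1: Errors regular of logarithmic order

**Theorem 1 (General case).** *Let $p\ge4$ and let $\Xi$ in (4) be $(p,\tau)$-regular. Then*
$$\mathcal D_J\le2|X_0|^2+C\nu J\tau^2\big(\sqrt\nu\,J^{4/p}+\log J\big)$$
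*holds in expectation, and also with probability at least $1-e^{-p}$.*

*Proof.* Put $V=\nu J\tau^2$ and $\Xi^\circ=\Xi-\mathbb E\Xi$, with blocks $\xi_j^\circ$. Then $|\mathbb E\Xi|\le\tau$, the vector $\Xi^\circ$ is $(p,2\tau)$-regular, and its covariance $\Sigma$ satisfies $\Sigma\preceq\tau^2I$. Let $\Sigma_j$ be the $j$-th block column of $\Sigma$, so that $|\Sigma_j|_F^2\le\nu\tau^4$.

Define the $\nu J\times\nu$ matrices
$$Q_j=\mathbb E[\Xi^\circ Y_j^\top],\qquad\tilde Q_j=\mathbb E[\Xi^\circ X_j^\top].$$
They satisfy $\tilde Q_0=0$ and $\tilde Q_{j+1}=Q_j+\Sigma_j$. For a $\nu J\times\nu J$ matrix $U$, let $U_j$ denote its $j$-th block row, and set
$$\Gamma^2=\nu J\max_{|U|_{\rm op}\le1}\sum_j|U_jQ_j|_F^2.$$
By Cauchy–Schwarz, every $U$ satisfies
$$\sum_j|\operatorname{tr}(U_jQ_j)|\le|U|_{\rm op}\Gamma. \tag{6}$$
In particular, $\sum_j|\mathbb E\langle Y_j,\xi_j^\circ\rangle|\le\Gamma$. We derive a quadratic inequality for $\Gamma$.

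*Step 1: Two independent runs.* Let primes denote an independent copy of the run, and put
$$\delta_j=|X_j-X_j'|^2-|Y_j-Y_j'|^2\ge0.$$
We have
$$\mathbb E|X_{j+1}-X_{j+1}'|^2=\mathbb E|X_j-X_j'|^2-\mathbb E\delta_j+4\mathbb E\langle Y_j,\xi_j^\circ\rangle+2\mathbb E|\xi_j^\circ|^2.$$
Since $X_0=X_0'$, summation gives $\sum_j\mathbb E\delta_j\le4\Gamma+2V$.

Nonexpansiveness also gives $|X_j-X_j'|\le\sum_l|\xi_l-\xi_l'|$. By (1) and $p\ge4$, it follows that $\|\delta_j\|_2\le4J^2\nu\tau^2$. Let $q=p/(p-1)$ and $\kappa=(2J)^{4/p}$. Because $\delta_j\ge0$, interpolation between $L^1$ and $L^2$ yields
$$\|\delta_j\|_q\le(\mathbb E\delta_j)^{1-2/p}(4J^2\nu\tau^2)^{2/p}\le\kappa(\mathbb E\delta_j+\nu\tau^2).$$
Therefore
$$\sum_j\|\delta_j\|_q\le\kappa(4\Gamma+3V). \tag{7}$$

*Step 2: A low-rank identity.* Let $\Delta_j=Q_jQ_j^\top-\tilde Q_j\tilde Q_j^\top$. Independence of the two runs gives
$$\Delta_j=\mathbb E\big[(\langle Y_j,Y_j'\rangle-\langle X_j,X_j'\rangle)\,\Xi^\circ\Xi^{\circ\prime\top}\big]
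=\tfrac12\mathbb E\big[\delta_j\,\Xi^\circ\Xi^{\circ\prime\top}\big].$$
The second equality holds because terms of $\delta_j$ that depend on only one run contribute zero.

For $|W|_F=1$, condition on the primed run and then apply (1). This gives $\|\Xi^{\circ\top}W\Xi^{\circ\prime}\|_p\le4\tau^2$. Hölder's inequality now shows $|\Delta_j|_F\le2\tau^2\|\delta_j\|_q$. Since $\Delta_j$ has rank at most $2\nu$, (7) implies
$$\sum_j|\Delta_j|_*\le3\sqrt\nu\,\tau^2\kappa(4\Gamma+3V). \tag{8}$$

*Step 3: Telescoping.* Let $U$ attain the maximum defining $\Gamma$. Put
$$F_j=\sum_{i\ge j}U_i^\top U_i,\qquad\phi_j=\operatorname{tr}(\tilde Q_j^\top F_j\tilde Q_j).$$
Then $0\preceq F_j\preceq I$ and $\phi_0=\phi_J=0$. Expanding $\tilde Q_{j+1}=Q_j+\Sigma_j$ gives
$$|U_jQ_j|_F^2=\phi_j-\phi_{j+1}+\operatorname{tr}(F_j\Delta_j)+2\operatorname{tr}(\hat U_jQ_j)+\operatorname{tr}(\Sigma_j^\top F_{j+1}\Sigma_j), \tag{9}$$
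where
$$\hat U_j=\Sigma_j^\top F_{j+1}=\sum_{i>j}(\Sigma_j^\top U_i^\top)U_i.$$
Thus $\hat U$ is the strictly upper block-triangular part of $\Sigma U^\top$, multiplied on the right by $U$. Lemma 5 gives $|\hat U|_{\rm op}\le\tau^2\lceil\log_2J\rceil$.

Sum (9), apply (6) and (8), and multiply by $\nu J$:
$$\Gamma^2\le V\Big[3\sqrt\nu\,\kappa(4\Gamma+3V)+2\lceil\log_2J\rceil\Gamma+V\Big].$$
Hence $\Gamma\le CV(\sqrt\nu\,\kappa+\log J)$.

*Step 4: Expectation.* Let $t^2=\max_j\mathbb E\mathcal D_j$, which is finite. Since $\mathbb E|Y_j|^2\le t^2$, we have $\sum_j|\langle\mathbb EY_j,\mathbb E\xi_j\rangle|\le\tau t\sqrt J$. By (5),
$$t^2\le|X_0|^2+2\Gamma+2\tau t\sqrt J+V.$$
Consequently $t^2\le2|X_0|^2+4\Gamma+6V$, which is the expectation bound.

*Step 5: Probability.* Conditioned on any event of probability at least $e^{-p}$, the vector $\Xi$ is $(p,e\tau)$-regular. Let $b$ be the expectation bound with $e\tau$ in place of $\tau$. If $\Pr(\mathcal D_J>b)\ge e^{-p}$, then Steps 1–4 under the conditional law give $\mathbb E[\mathcal D_J\mid\mathcal D_J>b]\le b$. This is impossible. ∎

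**Corollary 1 (ADMM with logarithmic independence).** *Assume P.1–P.3 and M.1 with $p\ge\max\{4,\log N\}$. With probability at least $1-e^{-p}$,*
$$\mathcal E_N\le\frac{2D^2}N+C\,ns^2\,p\,(\sqrt n+\log N).$$

*Proof.* Combine Lemma 1 and Theorem 1, and note that $J^{4/p}\le C$. ∎

**Remark 2.** By Jensen's inequality, $\mathcal E_N$ bounds the Lagrangian gap at the averages of $\bar x^k$ and $\bar z^k$. By (1), the averages of the computed iterates differ from these by at most $s\sqrt{pn/N}$ in $L^p$, in the metric given by $\Lambda_x,\Lambda_z$.

### C. Scenario 2: Errors regular of order comparable to the dimension

Let $\Phi_{i,j}=T_{j-1}\circ\dots\circ T_i$ be the noiseless evolution, with $\Phi_{i,i}=I$.

**Theorem 2 (General case).** *Let $\Xi$ in (4) be $(p,\tau)$-regular with $p\ge C_0\nu\log J$. With probability at least $1-e^{-p}$,*
$$\mathcal D_J\le2|X_0|^2+CJ\tau^2\log^2J$$
*and, for all $0\le i\le j\le J$,*
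$$|X_j-\Phi_{i,j}X_i|\le C\tau\sqrt{j-i}\,\log J. \tag{10}$$

*Proof.* Append identity maps and zero errors so that $J$ is a power of two. Put $t=e^2\tau$. By Markov's inequality, the test $|\langle u,\Xi\rangle|\le t|u|$ fails with probability at most $e^{-2p}$. Any deterministic list of at most $e^p$ tests therefore passes with probability at least $1-e^{-p}$.

*Step 1: The tests.* First test each $\xi_j$ against a $1/2$-net of the unit sphere. Passing gives $|\xi_j|\le2t$. Hence all points $\Phi_{l,i}X_l$, $l\le i$, lie in the deterministic ball $\mathcal B_i$ of radius $2tJ$ about $\Phi_{0,i}X_0$.

Next take a $(t/J)$-net of $\mathcal B_i$ and add the origin to it. For any two of its points $a,b$ and any $j>i$, test the vector with blocks $\Phi_{i,l+1}a-\Phi_{i,l+1}b$ for $i\le l<j$, and zero elsewhere. Its norm is at most $\sqrt{j-i}\,|a-b|$.

By Lemma 4, the total number of tests is at most
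$$J5^\nu+J^2\big((1+4J^2)^\nu+1\big)^2\le e^p.$$
Assume that all tests pass. Rounding to the net shows that, for all $a,b\in\mathcal B_i\cup\{0\}$,
$$\Big|\sum_{l=i}^{j-1}\langle\xi_l,\Phi_{i,l+1}a-\Phi_{i,l+1}b\rangle\Big|\le t\sqrt{j-i}\,|a-b|+6t^2. \tag{11}$$

*Step 2: Dyadic restarts.* Below, $m$ and $M$ are powers of two not exceeding $J$. Let $\sigma_m$ be the maximum of $|X_j-\Phi_{i,j}X_i|$ over multiples $i<J$ of $m$ and $i\le j\le i+m$. Define
$$Y_l^{(m)}=\Phi_{i,l+1}X_i,\qquad i=m\lfloor l/m\rfloor.$$
In particular, $Y_l^{(1)}=Y_l$.

On the first half of each dyadic block of length $2m$, we have $Y_l^{(m)}=Y_l^{(2m)}$. On the second half, starting at $i$, these sequences are the noiseless trajectories from $X_i$ and $\Phi_{i-m,i}X_{i-m}$. Those two points are at distance at most $\sigma_m$.

Now let $i$ be a multiple of $M$ and $i\le j\le i+M$. Write $Y_l-Y_l^{(M)}=\sum_{m<M}(Y_l^{(m)}-Y_l^{(2m)})$. Applying (11) to at most $M/(2m)$ intervals at scale $m$ gives
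$$\sum_{l=i}^{j-1}\Big(2\langle\xi_l,Y_l-Y_l^{(M)}\rangle+|\xi_l|^2\Big)
\le Mt^2\Big(16+\sum_{m<M}\frac{\sigma_m}{t\sqrt m}\Big). \tag{12}$$
By nonexpansiveness, the left side is at least $|X_j-\Phi_{i,j}X_i|^2$. Induction on $M$ therefore bounds both $\sigma_M^2$ and the right side of (12) by $Mt^2(4+\log_2M)^2$.

*Step 3: Conclusion.* Every integer interval is a disjoint union of dyadic intervals, with at most two of each length. Nonexpansiveness and the triangle inequality give (10).

Finally, insert into (5) the bound (12) with $M=J$, and the bound (11) with $i=0$, $a=X_0$, $b=0$. This yields
$$\mathcal D_J\le|X_0|^2+Jt^2(4+\log_2J)^2+2t\sqrt J\,|X_0|+12t^2,$$
which proves the remaining claim. ∎

**Corollary 2 (ADMM at the classical floor).** *Assume P.1–P.3 and M.1 with $p\ge Cn\log N$. With probability at least $1-e^{-p}$,*
$$\mathcal E_N\le\frac{2D^2}N+Cs^2p\log^2N,$$
*and, simultaneously for all $1\le k<N$,*
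$$\rho_{k+1}\le\frac{8D^2}k+Cs^2p\log^4N.$$

*Proof.* The first bound follows from Lemma 1 and Theorem 2.

For the second, let $T=(I+R_gR_h)/2$ and $G=I-T$. The two halves of $X_{2k}$ average to $w^k$, so (10) gives
$$|w^k-T^{k-i}w^i|\le\eta\sqrt{k-i},\qquad\eta=Cs\sqrt p\log N.$$
Firm nonexpansiveness of $T$ gives $\sum_{j<m}|GT^ja-GT^jb|^2\le|a-b|^2$. Moreover, $|GT^ja|$ is nonincreasing in $j$. Choosing the smallest summand, we obtain
$$|GT^ma|\le|Gb|+|a-b|/\sqrt m. \tag{13}$$

Fix $k\ge2$. For powers of two $m\le k/2$, set $\mu_m=|GT^mw^{k-2m}|$. If $4m\le k$, then (13) with $b=T^{2m}w^{k-4m}$ gives $\mu_m\le\mu_{2m}+\sqrt2\eta$. The largest $m$ exceeds $k/4$, and for it (13) with $b=0$ gives $\mu_m\le2D/\sqrt k+2\eta$. Since $G$ is nonexpansive,
$$|Gw^k|\le\mu_1+\sqrt2\eta\le2D/\sqrt k+C\eta\log N.$$
For $k=1$, the final bound follows from $|Gw^1|\le D+\eta$. To finish, use $\sqrt{\rho_{k+1}}\le|Gw^k|+\eta$. ∎

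## III. WORST-CASE INSTANCE

We now show that the dimension dependence is attained by classical ADMM, with only one inexact subproblem.

### A. Setup

**Lemma 2 (Realization).** *Let $R:\mathbb R^d\to\mathbb R^d$ be nonexpansive with $R0=0$. There is a convex problem (2) with $x,z\in\mathbb R^{2d}$, constraint $x=z$, and KKT point $0$, with the following property. Run (3) from $0$ with $L=I$, $M_x=M_z=0$, $r_z^k=0$ and $r_x^{k+1}=(0,\xi_k)$. Then $v^k+x^k=(0,y_k)$, where*
$$y_{k+1}=\frac{y_k+Ry_k}2+\xi_k,\qquad
\ell_{k+1}=\frac{|y_k|^2-|Ry_k|^2}8,\qquad
\rho_{k+1}=|y_{k+1}-y_k|^2.$$

*Proof.* Let $h$ be the indicator of $\{(u,u):u\in\mathbb R^d\}$. Put $\psi(y)=|y|^2-|Ry|^2$ and
$$g(u_1,u_2)=\sup_{y'}\Big\{\tfrac12\langle y',u_1\rangle-\tfrac12\langle Ry',u_2\rangle-\tfrac18\psi(y')\Big\}.$$
This function is closed, convex and nonnegative, and $g(0)=0$.

At $(u_1,u_2)=(y,Ry)/2$, the expression in braces equals
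$$\tfrac18\big(\psi(y)-|y-y'|^2+|Ry-Ry'|^2\big).$$
It is maximized at $y'=y$. Thus $g$ has value $\psi(y)/8$ and subgradient $(y,-Ry)/2$ at this point, and $\operatorname{prox}_g(y,0)=(y,Ry)/2$.

If $v^k+x^k=(0,y)$, then (3) gives $z^{k+1}=(y,y)/2$, $v^{k+1}=(-y,y)/2$ and $\bar x^{k+1}=\operatorname{prox}_g(y,0)$. The three identities follow. ∎

**Remark 3.** Some cancellation hypothesis is needed for additive errors. Take $d=1$ and $Ry=(1-2/N)y$, and let every $\xi_k$ equal the same random sign times $s$. These errors are bounded, stationary and centred, but Lemma 2 gives $\mathcal E_N\ge c_1Ns^2$.

### B. Lower bound under limited independence

**Theorem 3.** *Let $p,d\ge2$ be integers with $d\ge Cp\log d$, and let $s>0$. There is a problem as in Lemma 2, so that $n=6d$ and $D=0$, and a sequence $(\xi_k)_{k\ge0}$ with the following properties.*

1. *The entries of all the $\xi_k$ together are $p$-wise independent and uniform on $\{-s,s\}$.*
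2. *For every realization and every $N\ge d$,*
$$\min\Big\{\frac1N\sum_{k=1}^N\ell_k,\ \frac1N\sum_{k=1}^N\rho_k\Big\}\ge c_1\,ds^2\sqrt{\frac d{p\log d}}.$$

These errors have the same moments as independent signs up to order $p$. With independent signs, the same problem has $\mathbb E\,\mathcal E_N\le2ds^2$.

*Proof.* For a small constant $c_0$, set
$$K=\Big\lfloor c_0\sqrt{\frac d{p\log d}}\Big\rfloor,\qquad
\theta=1-\frac1{8K},\qquad P=2\lceil128K^2\log K\rceil.$$
We choose $c_0$ small and then $C$ large, so that $K\ge1000$ and $P\le d$.

*Step 1: Orbits that anticipate the errors.* For a $P$-periodic sequence $(\xi_k)_{k\in\mathbb Z}$, define
$$a_k=\sum_{j\ge1}\theta^{j-1}\xi_{k-j},\qquad b_k=\sum_{j\ge0}\theta^j\xi_{k+j},$$
$$X_k=Ka_k+(K-1)\theta b_k,\qquad Y_k=K\theta a_k+(K-1)b_k.$$
Since $a_{k+1}=\theta a_k+\xi_k$ and $\theta b_{k+1}=b_k-\xi_k$, we have
$$X_{k+1}=Y_k+\xi_k,\qquad G_k:=X_k-Y_k=\frac{Ka_k-(K-1)b_k}{8K}. \tag{14}$$

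As combinations of $\xi_0,\dots,\xi_{P-1}$, the vectors $a_k$ and $b_k$ have coefficients that are cyclic shifts of
$$\alpha_i=\frac{\theta^{P-1-i}}{1-\theta^P},\qquad\beta_i=\frac{\theta^i}{1-\theta^P},\qquad0\le i<P.$$
These two sequences are reversals of each other. They therefore have the same norm and the same cyclic autocorrelations. Also
$$|\alpha|^2\ge\frac1{1-\theta^2}\ge4K,\qquad
0\le\langle\alpha,\beta\rangle\le P\theta^{P-1}|\alpha|^2\le\frac{|\alpha|^2}4.$$
It follows that the coefficient vector of $X_k$ has norm between $K|\alpha|$ and $2K|\alpha|$. That of $G_k$ has norm at least $|\alpha|/8$.

*Step 2: A small sample space.* Let $r=\lceil p\log_2(dP+1)\rceil+2$. For $0\le k<P$ and $1\le i\le d$, choose $\gamma_{k,i}\in\mathbb F_2^r$ and $\zeta_{k,i}\in\mathbb F_2$ independently and uniformly. For each seed $\omega\in\mathbb F_2^r$, put
$$\xi_{k,i}^\omega=s(-1)^{\zeta_{k,i}+\langle\omega,\gamma_{k,i}\rangle},$$
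and extend periodically in $k$.

Except with probability $(dP+1)^p2^{-r}\le1/4$, every $p$ of the vectors $\gamma_{k,i}$ are linearly independent. In that case a uniform seed gives $p$-wise independent signs over one period.

Consider the vectors $a_k^\omega,b_k^\omega,X_k^\omega,G_k^\omega$, together with all differences $a_k^\omega-a_l^{\omega'}$ and $b_k^\omega-b_l^{\omega'}$. There are at most $6(2^rP)^2$ of them. Over the choice of $(\gamma,\zeta)$, two fixed distinct seeds give independent arrays of independent signs. Each listed vector is thus $sSu$, where $u$ is deterministic and $S$ is a $d\times P$ or $d\times2P$ matrix of independent signs.

Apply Lemma 6 with relative error $1/(3K)$. The probability that it fails for some listed vector is at most
$$12(2^rP)^2\exp\big(-d/(108K^2)\big).$$
Since $\log(2^rP)=O(p\log d)$, this is less than $1/2$ when $c_0$ is small. Fix $(\gamma,\zeta)$ for which neither failure occurs.

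Let $\lambda=s\sqrt d\,|\alpha|$, so that $\lambda^2\ge4Kds^2$. For all seeds and times,
$$0.9K\lambda\le|X_k^\omega|\le3K\lambda,\qquad|G_k^\omega|\ge\lambda/9,\qquad|\xi_k^\omega|\le\lambda/60. \tag{15}$$
Add to the orbits the point with $a=b=0$, and let $\Delta$ denote the difference between any two points of the resulting family. By Step 1, the coefficient vectors of $\Delta a$ and $\Delta b$ have equal norms. Hence
$$|\Delta b|^2\le\frac{3K+1}{3K-1}|\Delta a|^2\le\Big(1+\frac1K\Big)|\Delta a|^2. \tag{16}$$

*Step 3: One contraction fits all orbits.* From (16), we get $(K-1)^2|\Delta b|^2\le K(K-1)|\Delta a|^2$. In particular, $|\Delta X|\le2K|\Delta a|$. Using (14),
$$\begin{aligned}
8K\langle\Delta G,\Delta Y\rangle
&=\Big(K^2-\frac K8\Big)|\Delta a|^2-(K-1)^2|\Delta b|^2+\frac{K-1}8\langle\Delta a,\Delta b\rangle\\
&\ge\frac{3K}4|\Delta a|^2.
\end{aligned}$$
Therefore
$$|\Delta(Y-G)|^2=|\Delta X|^2-4\langle\Delta G,\Delta Y\rangle\le\Big(1-\frac3{32K^2}\Big)|\Delta X|^2.$$
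The assignment $X_k^\omega\mapsto Y_k^\omega-G_k^\omega$, $0\mapsto0$, is thus well defined and contractive. By Lemma 7, it extends to a map $R$ on $\mathbb R^d$ with the same Lipschitz bound.

The map $T=(I+R)/2$ satisfies $TX_k^\omega=Y_k^\omega$ and has Lipschitz constant at most $1-1/(64K^2)$. Furthermore,
$$|y|^2-|Ry|^2\ge\frac{3|y|^2}{32K^2}\qquad\text{for all }y. \tag{17}$$
Apply Lemma 2 to this $R$.

*Step 4: The run approaches the orbits.* Divide time into epochs of length $P$, and use a fresh uniform seed in each epoch. The entire error sequence is then $p$-wise independent.

Within an epoch with seed $\omega$, both $y_k$ and $X_k^\omega$ follow the recursion $y\mapsto Ty+\xi_k^\omega$. Suppose that the epoch starts with $|y_k|\le4K\lambda$. By (15), the initial distance between them is at most $7K\lambda$. After $P/2$ steps it has contracted by at least the factor $K^{-2}$. Hence
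$$|y_k-X_k^\omega|\le7\lambda/K\le\lambda/100$$
throughout the second half of the epoch, including its endpoint. In particular, the next epoch also starts with $|y_k|\le4K\lambda$. Since $y_0=0$, this applies to every epoch.

For each step in the second half of an epoch, (14), (15) and (17) give
$$\rho_{k+1}\ge\Big(\frac19-\frac1{60}-\frac1{50}\Big)^2\lambda^2\ge\frac{\lambda^2}{400},\qquad
\ell_{k+1}\ge\frac{3(K\lambda/2)^2}{256K^2}\ge\frac{\lambda^2}{400}.$$
When $N\ge P$, these steps make up at least a quarter of the first $N$ steps. Both averages are therefore at least $Kds^2/400$. ∎

## IV. CONCLUSION

Fully inexact generalized ADMM admits probabilistic guarantees without conditional mean independence, mixing or summability. Moment bounds of logarithmic order for linear sums of the errors suffice, at a worst-case cost of $\sqrt n$ in the noise floor. Order about $n$ is necessary and sufficient to remove this cost. Both statements are sharp up to logarithms.

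The results concern convex problems and additive errors. They do not cover the lower-$\mathcal C^2$ setting also considered in [1], and systematic bias must be bounded separately. The exact logarithmic factors remain open, as does the question whether $\sqrt{n/p}$ is also an upper bound for intermediate $p$.

## APPENDIX: SOME KNOWN RESULTS

**Lemma 3 (Khintchine's inequality).** *If $\zeta_i$ are independent, centred and bounded by $s$, then $\|\sum_iu_i\zeta_i\|_p\le s\sqrt p\,|u|$ for $p\ge2$.*

For even $p$, expanding the $p$-th power shows that $p$-wise independence suffices.

**Lemma 4 (Nets [18]).** *Every subset of a ball of radius $b$ in $\mathbb R^\nu$ has an $\epsilon$-net with at most $(1+2b/\epsilon)^\nu$ points.*

**Lemma 5 (Triangular truncation [19]).** *The strictly upper block-triangular part of a matrix $W$ with $J\times J$ blocks has operator norm at most $\lceil\log_2J\rceil\,|W|_{\rm op}$.*

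*Proof.* Repeated bisection writes this part as a sum of $\lceil\log_2J\rceil$ matrices. Each consists of submatrices of $W$ lying in disjoint rows and columns. ∎

**Lemma 6 (Johnson–Lindenstrauss bound for signs [20]).** *Let $S$ have $d$ rows and independent uniform $\pm1$ entries. For fixed $u$ and $0<\epsilon<1$,*
$$\Pr\Big(\big||Su|^2-d|u|^2\big|>\epsilon d|u|^2\Big)\le2e^{-d\epsilon^2/12}.$$

**Lemma 7 (Kirszbraun [21]).** *A Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same Lipschitz constant.*
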